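# Averaged Multi-Sequence Stochastic Approximation Without Fixed Point Smoothness: A Sharp Step Size Threshold and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** With step sizes of order $\log K/K$, multi-sequence stochastic approximation (MSSA) has mean square error $\tilde{\mathcal O}(K^{-1})$ after $K$ iterations, even if its fixed points are only Lipschitz continuous. We ask whether it can also attain the optimal asymptotic covariance. The theory of iterate averaging requires a quantitative Taylor expansion at the solution, and at a kink averaging may gain nothing. We show that, for almost every constant perturbation of a Lipschitz system, averaging gains exactly one logarithm. With step sizes $\alpha_k$ and nondegenerate noise, the error of the average differs from its efficient linear term by at most $\varepsilon\sqrt{\alpha_K}+o(K^{-1/2})$, where $\varepsilon$ is square summable over dyadic horizons. Conversely, every square summable $\varepsilon$ gives a lower bound for some continuously differentiable system, for all perturbations at once. Hence efficiency is guaranteed for almost all perturbations, along horizons of logarithmic density one, if and only if $\alpha_k=\mathcal O(\log k/k)$. We also characterize the exceptional horizons, and apply the results to bilevel optimization and communication-efficient distributed learning.

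## I. Introduction

Stochastic approximation (SA) [2] solves equations from noisy evaluations. Its multi-sequence form, MSSA, couples a main operator $v$ with secondary operators $h_1,\dots,h_N$:

$$
\begin{aligned}
y_n^{k+1}&=y_n^k-\beta_{n,k}\big(h_n(x^k,y_{1:n}^k)+\psi_n^k\big),\qquad n\in[N],\\
x^{k+1}&=x^k-\alpha_k\big(v(x^k,y^k_{1:N})+\xi^k\big).
\end{aligned}\tag{1}
$$

Write $z=(x,y_{1:N})\in\mathbb R^d$, $H=(v,h_{1:N})$ and $\zeta^k=(\xi^k,\psi^k_{1:N})$. In the single-timescale case $\beta_{n,k}=\kappa_n\alpha_k$, the updates become

$$
z^{k+1}=z^k-\alpha_kD\big(H(z^k)+\zeta^k\big),\qquad D=\operatorname{diag}(I,\kappa_1I,\dots,\kappa_NI).\tag{2}
$$

Let $z^*$ be a zero of $H$ at which the Jacobian $J$ exists and is invertible, and let $\Gamma$ be the noise covariance there. For the average $\bar z^K=\frac1K\sum_{k=1}^Kz^k$, define the remainder

$$
\mathcal R^K:=\bar z^K-z^*+\frac1K\sum_{k=1}^KJ^{-1}\zeta^k .\tag{3}
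$$

We call averaging *efficient* along a set of horizons if $K\,\mathbb E|\mathcal R^K|^2\to0$ along that set. Under the assumptions below, the martingale central limit theorem then gives $\sqrt K(\bar z^K-z^*)\Rightarrow\mathcal N(0,\Sigma)$, with convergence of second moments. Here $\Sigma=J^{-1}\Gamma J^{-\top}$ is the optimal covariance of the smooth theory.

**Related Works.** Shen and Chen [3] obtained the rate $\mathcal O(K^{-1})$ for single-timescale MSSA when the fixed points of the secondary operators are smooth. Huang, Wu, Ma and Ling [1] removed smoothness and obtained $\tilde{\mathcal O}(K^{-1})$ with step sizes $\Theta(\log K/K)$. For $N=1$, Chandak [4] removed the logarithm. These results concern the order of the error, not its covariance.

Efficiency of averaging goes back to Ruppert [5] and to Polyak and Juditsky [6], and was extended to two timescales in [7]. The standard hypothesis is $|H(z)-J(z-z^*)|=\mathcal O(|z-z^*|^{1+\rho})$ for some $\rho>0$. The nonsmooth theory of [8] requires smoothness along an active manifold. Such structure is generic for semialgebraic problems [9], but a Lipschitz map need not have it anywhere.

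On the negative side, a kink at the solution can cause a bias of the order of the square root of the step size [10]. Following [11], Sarkar and Aggarwal [12] determined how two-timescale rates depend on $\rho$. An example in [13] shows that continuity of the Hessian at the minimizer does not make averaged stochastic gradient descent efficient with polynomial step sizes. These lower bounds place a singularity exactly at the solution, so they say little about a typical system. One can also change the algorithm, by estimating the Jacobian [14] or evaluating each sample at two points [15]. We keep (1) unchanged.

To make "typical" precise, we *tilt* the system, replacing $H$ by $H-b$ with $b\in\mathbb R^d$. Our question is: *For which step sizes is averaged MSSA efficient for almost every tilt, if the operators are only Lipschitz continuous?* The largest such step size turns out to have exactly the order used in [1]. Table I gives a comparison.

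**TABLE I.** Comparison with earlier results.

| | Regularity | Step size | Conclusion |
|---|---|---|---|
| [6], [7] | Taylor remainder of order $1+\rho$ | $k^{-a}$, suitable $a<1$ | efficient |
| [1] | Lipschitz | $\log K/K$ | error $\tilde{\mathcal O}(K^{-1})$ |
| [4], $N=1$ | Lipschitz | $1/k$ | error $\mathcal O(K^{-1})$ |
| [10], [12] | kink at the solution | constant or $k^{-a}$ | square-root bias |
| This paper | Lipschitz, almost every tilt | $\mathcal O(\log k/k)$, sharp | efficient at almost all horizons |

**Our contributions.**

**C1)** For almost every tilt, we bound $\mathcal R^K$ by $\sqrt{\alpha_K}$ times a sequence that is square summable over dyadic horizons (Theorem 1). This holds for any $N$. A local version needs no monotonicity of the main operator (Theorem 3).

**C2)** We prove that nothing stronger than square summability is true, even for $C^1$ fixed points (Theorem 2). This yields the threshold $\log k/k$ and an exact description of the horizons at which efficiency can fail (Corollary 1).

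**C3)** We deduce efficiency for the bilevel algorithm SOBA without third derivatives, and for compressed momentum with only Lipschitz gradients.

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Put $z_{<n}=(x,y_{1:n-1})$, $\Delta=z-z^*$, $\Delta^k=z^k-z^*$, $q=d+4$ and $i(K)=\lfloor\log_2K\rfloor$. The logarithmic density of $\mathcal E\subset\mathbb N$ is the limit of $\frac1{\log M}\sum_{K\in\mathcal E,K\le M}\frac1K$. Its upper logarithmic density is the corresponding upper limit. Positive constants $c,C$ may change from line to line.

## II. Efficiency of Averaged MSSA

Fix constants $0<\mu\le1\le\ell,L$ and a zero $z^*$ of $H$.

**Assumption 1 (Secondary operators).** For each $n\in[N]$ there is an $L$-Lipschitz fixed point map $y_n^*(z_{<n})$ such that $e_n:=y_n-y_n^*(z_{<n})$ satisfies
$$\langle h_n,e_n\rangle\ge\mu|e_n|^2,\qquad |h_n|\le\ell|e_n|.$$

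Define $y_n^\diamond(x)=y_n^*(x,y^\diamond_{1:n-1}(x))$ recursively, and let $v^\diamond(x)=v(x,y^\diamond_{1:N}(x))$. Then $z^*=(x^*,y^\diamond_{1:N}(x^*))$ with $v^\diamond(x^*)=0$.

**Assumption 2 (Lipschitz continuity).** $H$ is locally Lipschitz, $v^\diamond$ is $\ell$-Lipschitz, and $|v(z)-v^\diamond(x)|\le\ell\sum_n|e_n|$.

**Remark 1.** Apart from local Lipschitz continuity of $v$, these conditions follow from Assumptions 1–3 of [1]. This includes the bilinear operators allowed there.

**Assumption 3 (Noise).** The initial point is bounded and $\mathcal F^1$-measurable. Each $\zeta^k$ is $\mathcal F^{k+1}$-measurable with $\mathbb E[\zeta^k|\mathcal F^k]=0$, and for some $\Gamma\succeq0$,
$$
\mathbb E\big[|\zeta^k|^{2q}\,\big|\,\mathcal F^k\big]\le C(1+|z^k|)^{2q},\qquad
\big|\mathbb E[\zeta^k\zeta^{k\top}|\mathcal F^k]-\Gamma\big|\le C(|\Delta^k|+|\Delta^k|^2).
$$

Call a positive sequence $\alpha_k$ *admissible* if $k\alpha_k\to\infty$ and, for all large $k$, $k\alpha_k$ is nondecreasing and $k^a\alpha_k$ is nonincreasing for some $a>0$. Examples are $k^{-a}$ with $0<a<1$ and $\log^p(k+1)/k$ with $p>0$. We exclude $c/k$, for which averaging is in general inefficient even on linear systems.

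**Assumption 4 (Step sizes).** The sequence $\alpha_k$ is admissible and $\beta_{n,k}=\kappa_n\alpha_k$. With $\kappa_0=1$, the ratios satisfy $\kappa_n/\kappa_{n-1}\ge\bar\kappa:=64NL^2\ell^4/\mu^4$.

We call the noise *exciting* if the pair $(DJ,D\Gamma^{1/2})$ is controllable. This always holds when $\Gamma\succ0$. Set $\nu=2$ if the noise is exciting, and $\nu=d+2$ otherwise.

### A. Challenges in Analyzing Averaged MSSA

The iterates fluctuate at distance $r=\sqrt{\alpha_K}$ from $z^*$, which is much larger than $K^{-1/2}$. Rademacher's theorem bounds the linearization error at a typical point by $o(r)$, with no rate. For $\alpha_K=\log K/K$, we need $o(r/\sqrt{\log K})$.

We obtain a rate by replacing $J$ with a matrix that depends on the scale.

**Definition 1.** A point $z$ is *regular* if $H$ is differentiable at $z$, and there are matrices $A_j$ and a globally Lipschitz map $G$, equal to $H$ near $z$, such that $\sum_{j\ge1}\Omega_j^2<\infty$, where
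$$
R_j(u):=2^j\big(G(z+2^{-j}u)-G(z)\big)-A_ju,\qquad
\Omega_j^2:=\int_{\mathbb R^d}\frac{|R_j(u)|^2}{(1+|u|)^{d+3}}\,du .\tag{4}
$$

**Lemma 1 (Typical zeros are regular).** *Let $H$ be locally Lipschitz. Almost every point is regular, and at a regular point $A_j$ converges to the Jacobian. For almost every $b$, every zero of $H-b$ is regular and has an invertible Jacobian.*

Lemma 1 is a form of the classical quantitative differentiation theorems of Stein and Zygmund [16] and Dorronsoro [17]. We include a short proof.

The main difficulty is to use it. The quantity $\Omega_j$ is an integral against Lebesgue measure, whereas the law of $z^k$ may be purely atomic. Converting it into a pointwise bound loses a power, giving only $\Omega_j^{2/(d+2)}$. One could instead compare the iterates with a Gaussian process, but the error of that comparison contains the nonlinearity we want to bound. We show that the nonlinearity reappears with a coefficient tending to zero, so it can be absorbed.

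### B. Analysis for One Block of Iterations

**Lemma 2 (Block estimate).** *Consider (2) under Assumption 3. Suppose that $H$ is Borel, $|H(z)|\le C|\Delta|$, $z^*$ is regular, and $-DJ$ is Hurwitz. There are sequences $w_j,\eta_j\ge0$, determined by $G$, $(A_j)$, $D$ and $\Gamma$, with $\sum_jw_j^\nu<\infty$ and $\eta_j\to0$, for which the following holds.*

*Let $r=2^{-j}$ with $j$ large, and let $I=\{m,\dots,m'\}$ have $M$ elements. Suppose that $\alpha_k\in[r^2/2,4r^2]$ is nonincreasing on $I$, and that $\|\Delta^k\|_{2q}\le C_1r$ for $m\le k\le m'+1$. Then*
$$
\Big\|\sum_{k\in I}\big(\Delta^k+J^{-1}\zeta^k\big)\Big\|_2\le C\Big(Mrw_j+\eta_j\sqrt M+\frac1r\Big),\tag{5}
$$
*where $C$ may depend on $C_1$ but not on $j$ or $I$.*

The three terms bound the nonlinear bias, the excess fluctuation, and the boundary effect.

### C. Analysis for Strongly Monotone Main Operator

**Assumption 5 (Strong monotonicity).** For all $x$, $\langle v^\diamond(x),x-x^*\rangle\ge\mu|x-x^*|^2$.

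**Lemma 3 (Moments and stability).** *Under Assumptions 1–5, $|H(z)|\le C|\Delta|$ and $\|\Delta^k\|_{2q}\le C\sqrt{\alpha_k}$. If $H$ is differentiable at $z^*$, then $-DJ$ is Hurwitz.*

Applying Lemma 2 to dyadic blocks gives the upper bound.

**Theorem 1.** *Suppose that Assumptions 1–5 hold and $z^*$ is regular. There are $\varepsilon_i\ge0$ with $\sum_i\varepsilon_i^\nu<\infty$ such that*
$$
\|\mathcal R^K\|_2\le\varepsilon_{i(K)}\sqrt{\alpha_K}+o(K^{-1/2}).\tag{6}
$$
*In particular, for any locally Lipschitz $H$, this holds for almost every $b$ such that the tilted system satisfies Assumptions 1–5.*

A square summable sequence satisfies $\varepsilon_i^2=o(1/i)$ outside a set of density zero (Appendix F). So with exciting noise, along horizons of logarithmic density one,
$$
\mathbb E|\bar z^K-z^*|^2=\frac{\operatorname{tr}\Sigma}{K}+o\Big(\frac1K+\frac{\alpha_K}{\log K}\Big).
$$
Averaging thus improves the last-iterate bound $\mathcal O(\alpha_K)$ by one logarithm.

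### D. A Matching Lower Bound and the Step Size Threshold

Take $N=2$, $y_1\in\mathbb R$ and $x,y_2\in\mathbb R^{d_0}$, with independent standard Gaussian noise and
$$
h_1=y_1,\qquad h_2=y_2-\phi(y_1),\qquad v=x-y_2.\tag{7}
$$
The fixed point map $\phi$ is the only nonlinearity. If $|\phi'|\le1$, every tilt of (7) satisfies Assumptions 1–3 and 5 with $\mu=\ell=L=1$ and $\Gamma=I$.

**Theorem 2.** *There is an absolute constant $d_0$ with the following property. Let $\alpha_k,\beta_{1,k},\beta_{2,k}$ be any admissible sequences, and let $\varepsilon_i\ge0$ satisfy $\sum_i\varepsilon_i^2<\infty$. There is a periodic $C^1$ map $\phi:\mathbb R\to\mathbb R^{d_0}$ with $|\phi'|\le1$ such that, for every tilt of (7) and every deterministic initial point,*
$$
|\mathbb E\bar x^K-x^*|\ge\varepsilon_{i(K)}\sqrt{\beta_{1,K}}\qquad\text{for all large }K.\tag{8}
$$

Since $\mathbb E\mathcal R^K=\mathbb E\bar z^K-z^*$, this matches (6) for exciting noise. It also covers separated timescales. For example, if $\beta_{1,k}=k^{-a}$ with $a<1$, the mean square error can exceed $K^{-a}/\log^2K$ for every tilt, whichever admissible $\alpha_k$ is used.

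Call a union $\mathcal E$ of dyadic blocks $[2^i,2^{i+1})\cap\mathbb N$ *thin* if
$$\sum_{K\in\mathcal E}\frac1{K^2\alpha_K}<\infty.$$

**Corollary 1 (Sharp threshold).** *Fix step sizes as in Assumption 4.*

*(a) In the setting of Theorem 1 with exciting noise, averaging is efficient outside a thin set. If $\alpha_k=\mathcal O(\log k/k)$, every thin set has logarithmic density zero.*

*(b) For every infinite thin set $\mathcal E$, there is a $C^1$ system (7) such that $K\,\mathbb E|\bar x^K-x^*|^2\to\infty$ along $\mathcal E$, for every tilt. If $k\alpha_k/\log k$ is unbounded, some thin set has upper logarithmic density one.*

*(c) In the setting of Theorem 1 with arbitrary $\Gamma$, averaging is efficient along a set of logarithmic density one if $\alpha_k=\mathcal O((\log k)^{2/(d+2)}/k)$.*

**Remark 2.** Neither exceptional set can be dropped. Infinite thin sets exist for every admissible schedule, and $\mathbb N$ itself is thin for $\alpha_k=\log^p(k+1)/k$ with $p>1$. As for tilts, the kink $\phi(t)=|t|$ in the untilted system (7) gives a bias of order $\sqrt{\beta_{1,K}}$, as in [12].

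The constant step sizes of [1] are also covered, after discarding an arbitrarily small fraction of the run.

**Corollary 2.** *In the setting of Theorem 1 with exciting noise, run instead $K$ iterations with $\alpha_k\equiv c\log K/K$, the constants in Assumption 3 being independent of $K$. Fix $t\in(0,1)$, and let $\hat z^K$ be the average of the $M$ iterates with $tK<k\le K$. There is $c_*$, independent of $t$, such that for $c\ge c_*/t$,*
$$\sqrt M(\hat z^K-z^*)\Rightarrow\mathcal N(0,\Sigma)$$
*along horizons of logarithmic density one.*

### E. Analysis for Non-strongly Monotone Main Operator

**Assumption 6 (Primitive function).** We have $v^\diamond=\nabla\Phi$, and $x^*$ is a local minimizer of $\Phi$.

There may now be several zeros, so we work on the event of convergence to $z^*$.

**Theorem 3.** *Suppose that Assumptions 1–4 and 6 hold, $z^*$ is regular, and $J$ is invertible. There are $\varepsilon_i\ge0$ with $\sum_i\varepsilon_i^\nu<\infty$, and increasing events $\mathcal A_m$ whose union contains $\{z^k\to z^*\}$, such that for each $m$,*
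$$\|\mathcal R^K1_{\mathcal A_m}\|_2\le C_m\,\varepsilon_{i(K)}\sqrt{\alpha_K}+o(K^{-1/2}).$$

By Lemma 1, for almost every tilt the conditions on $z^*$ and $J$ hold at all local minimizers simultaneously. The required step size ratios do not depend on the curvature there.

## III. Application to Bilevel Optimization

Consider minimizing $F(x)=f(x,y_1^*(x))$, where $y_1^*(x)=\arg\min_{y_1}g(x,y_1)$. As observed in [1], SOBA [22] is MSSA with
$$
h_1=\nabla_{y_1}g,\qquad h_2=\nabla_{y_1}f+\nabla^2_{y_1y_1}g\;y_2,\qquad v=\nabla_xf+\nabla^2_{xy_1}g\;y_2.
$$
A tilt $b=(b_0,b_1,b_2)$ replaces $f$ by $f-\langle b_0,x\rangle-\langle b_2,y_1\rangle$ and $g$ by $g-\langle b_1,y_1\rangle$. Let $F_b$ be the resulting objective.

**Corollary 3.** *Suppose that:*

*(a) $g$ is uniformly strongly convex in $y_1$, and $\nabla_{y_1}f$ is bounded;*

*(b) $\nabla f$, $\nabla_{y_1}g$, $\nabla^2_{xy_1}g$ and $\nabla^2_{y_1y_1}g$ are estimated without bias by the corresponding derivatives of i.i.d. sample functions, and the values at the origin and Lipschitz constants of these estimates have all moments.*

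*Take $\alpha_k=c\log(k+1)/k$ with sufficiently large ratios $\kappa_1$ and $\kappa_2/\kappa_1$. For almost every $b$ in the unit ball, the following holds at every local minimizer of $F_b$ at which the noise is exciting. On $\{z^k\to z^*\}$, we have $\sqrt K\mathcal R^K\to0$ in probability along horizons of logarithmic density one. If $F_b$ is $\mu$-strongly convex, averaging is efficient along such a set.*

*With $\alpha_k=c\log^{2/(d+2)}(k+1)/k$, excitation is not needed.*

The analysis in [22] assumes Lipschitz continuity of $\nabla^2f$ and $\nabla^3g$, and [1] shows that the rate does not need it. By Corollary 3, for typical tilts and horizons the optimal covariance does not need it either.

## IV. Application to Communication-efficient Distributed Learning

To minimize $F=\frac1N\sum_nf_n$, the compressed momentum method of [1] iterates
$$
y_n^{k+1}=y_n^k-\kappa\alpha_k\big(y_n^k-\widehat\nabla f_n(x^k)\big),\qquad
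x^{k+1}=x^k-\frac{\alpha_k}N\sum_{n=1}^N\mathcal C_n(y_n^k).
$$
Here $\widehat\nabla f_n$ is an unbiased stochastic gradient with covariance $\Gamma_n(x)$. The compressor $\mathcal C_n$ keeps each coordinate with probability $p$ and multiplies it by $1/p$. All draws are independent and are identically distributed over rounds. We tilt by subtracting $\langle b,x\rangle$ from every $f_n$, so that the solution satisfies $\nabla F(x^*)=b$.

**Corollary 4.** *Suppose that $F$ is strongly convex and every $\Gamma_n(x)\succ0$. Suppose also that the values at the origin and Lipschitz constants of the stochastic gradients have all moments. Take $\alpha_k=c\log(k+1)/k$ and $\kappa$ sufficiently large. For almost every $b$, the Hessian $S=\nabla^2F(x^*)$ exists and $\sqrt K(\bar x^K-x^*)\Rightarrow\mathcal N(0,\Sigma_x)$ along horizons of logarithmic density one, where*
$$
\Sigma_x=\frac1{N^2}\sum_{n=1}^NS^{-1}\Big(\Gamma_n(x^*)+\frac{1-p}{p}\operatorname{Diag}\big(\nabla f_n(x^*)-b\big)^2\Big)S^{-1}.
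$$

Compression therefore affects the leading error only through the disagreement of the local gradients at the solution. It has no such effect when the $f_n$ coincide.

## V. Conclusions

Without smoothness, the nonlinear error of averaged MSSA at a typical solution is square summable over dyadic scales, and this is sharp. As a result, $\log k/k$ is the largest order of step size for which efficiency is guaranteed at almost all tilts and horizons. The results are asymptotic, and the exceptional horizons depend on the system. We do not know whether the exponent $d+2$ for non-exciting noise can be improved.

## Appendix A: Proof of Lemma 1

Let $G$ be Lipschitz with compact support, and let $\varphi_r$ be the density of $\mathcal N(0,r^2I)$. In (4), take $A_j=\nabla(G*\varphi_{2^{-j}})(z)$. For fixed $u$, the Fourier transform of $R_j(u)$ as a function of $z$ is $2^jm(2^{-j}\omega,u)\widehat G(\omega)$, where
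$$m(\omega,u)=e^{\mathrm i\omega\cdot u}-1-\mathrm i(\omega\cdot u)e^{-|\omega|^2/2}.$$
Since $|e^{\mathrm it}-1-\mathrm it|\le2|t|^{5/4}$, we have $|m(\omega,u)|\le C(1+|u|)^{5/4}\min(|\omega|^{5/4},1)$. Hence
$$\sum_j4^j|m(2^{-j}\omega,u)|^2\le C(1+|u|)^{5/2}|\omega|^2.$$
Plancherel's theorem and integration in $u$ give
$$\int\sum_j\Omega_j^2\,dz\le C\int|\nabla G|^2\,dz<\infty.$$
On each ball, $H$ agrees with some such $G$. Together with Rademacher's theorem, this shows that almost every point is regular.

At a regular point with Jacobian $J$, dominated convergence gives $2^j(G(z+2^{-j}u)-G(z))\to Ju$ in the weighted $L^2$ space of (4). Since $\Omega_j\to0$, it follows that $A_j\to J$.

Finally, $H$ maps null sets to null sets. By the area formula [23], it also maps $\{\det\nabla H=0\}$ to a null set. Tilting does not affect regularity, so the last claim follows. ∎

## Appendix B: Proof of Lemma 2

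Set $w_j=\Omega_j+2^{-j/3}$ if the noise is exciting, and $w_j=\Omega_j^{2/(d+2)}+2^{-j}$ otherwise. Write $A=A_j$, $B=DA$, $R=R_j$, $w=w_j$, and
$$u^k=\Delta^k/r,\qquad \rho^k=H(z^k)/r-Au^k.$$
The maps $H$ and $G$ agree near $z^*$ and are both bounded by $C|\Delta|$, so $|H-G|\le C|\Delta|^2$. Therefore
$$|\rho^k|\le C|u^k|,\qquad|\rho^k-R(u^k)|\le Cr|u^k|^2.\tag{9}$$
In these variables, (2) reads
$$u^{k+1}-u^k=-\alpha_k(Bu^k+D\rho^k)-\frac{\alpha_k}rD\zeta^k.\tag{10}$$

*Step 1: Reduction.* From (2),
$$\sum_{k\in I}(A\Delta^k+\zeta^k)=-r\sum_{k\in I}\rho^k+D^{-1}\sum_{k\in I}\frac{\Delta^k-\Delta^{k+1}}{\alpha_k}.$$
By summation by parts and monotonicity of $\alpha_k$, the last sum has $L^2$ norm at most $C/r$. Also $\|\sum_I\zeta^k\|_2\le C\sqrt M$ and $A_j^{-1}\to J^{-1}$. Put $Q=\sum_I\alpha_k|\rho^k|$ and $T=Mr^2$. It suffices to show that
$$\|Q\|_2\le C\big(Tw+\eta_j'\sqrt T+1\big)\quad\text{with }\eta_j'\to0,\tag{11}$$
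since (5) then holds with $\eta_j=\eta'_j+|A_j^{-1}-J^{-1}|$.

*Step 2: Truncation.* The map $R$ vanishes at $0$ and is $L_R$-Lipschitz, with $L_R\ge1$ independent of $j$. If $t=\min(|R(u)|,1)$, then $|R|\ge t/2$ on the ball of radius $t/(2L_R)$ about $u$. Integrating over this ball gives
$$\min(|R(u)|,1)^{d+2}\le C\Omega_j^2(1+|u|)^{d+3}.\tag{12}$$
Since $|R(u)|\le(1+L_R|u|)\min(|R(u)|,1)$, we obtain $|R(u)|\le C\Omega_j^{2/(d+2)}(1+|u|)^3$. With (9), this proves (11) for non-exciting noise.

From now on the noise is exciting. Let $\tau=w^{1/(d+2)}$, which is at most $1$ for large $j$, and let $f_0=\min(|R|,\tau)$. Where $|R(u)|>\tau$, (12) and $\Omega_j\le w$ give $1\le Cw(1+|u|)^{d+3}$. Hence everywhere
$$|R(u)|\le f_0(u)+Cw(1+|u|)^{d+4}.$$
Put $\delta=r^{1/3}\le w$ and $f=f_0*\varphi_\delta$. Then $0\le f\le\tau$, $|f-f_0|\le C\delta$, and $|\nabla^if|\le C\delta^{1-i}$ for $i=1,2,3$. By (9),
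$$|\rho^k|\le f(u^k)+Cw(1+|u^k|)^{q}.\tag{13}$$

*Step 3: A Poisson equation.* We use the generator comparison familiar from Stein's method [20]. For $t\in[0,\infty]$, let $X_t\sim\mathcal N(0,\Sigma_t)$, where
$$\Sigma_t=\int_0^te^{-t'B}D\Gamma De^{-t'B^\top}dt'.$$
Since $B\to DJ$, we have $|e^{-tB}|\le Ce^{-ct}$ uniformly for large $j$. By controllability, for every $t_0>0$ there is $c(t_0)>0$ such that $\Sigma_t\succeq c(t_0)I$ for all $t\ge t_0$ and all large $j$.

For $s\in[1/2,2]$, the Ornstein–Uhlenbeck semigroup $P_t^sf(u)=\mathbb Ef(e^{-tB}u+sX_t)$ has generator
$$\mathcal L_s=-\langle Bu,\nabla\rangle+\tfrac{s^2}2\operatorname{tr}(D\Gamma D\nabla^2).$$
Define $U_s(u)=\int_0^\infty\big(P_t^sf(u)-P_t^sf(0)\big)dt$. Differentiating under the integral gives
$$U_s(0)=0,\qquad|\nabla^iU_s|\le C\delta^{1-i}\ \ (i=1,2,3),\qquad\mathcal L_sU_s=\pi_s-f,$$
where $\pi_s=\mathbb Ef(sX_\infty)$. We need three further bounds.

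(i) The density of $sX_\infty$ is at most $C(1+|u|)^{-d-3}$. By Cauchy–Schwarz, $\pi_s\le C(\Omega_j+\delta)=Cw$.

(ii) For $t\ge t_0$, differentiating the Gaussian density gives $|\nabla P^s_tf|\le Ce^{-ct}\tau/\sqrt{c(t_0)}$. Therefore
$$\eta_j':=\sup_{s,u}|\nabla U_s(u)|\le Ct_0+C\tau/\sqrt{c(t_0)}.$$
Letting $j\to\infty$ and then $t_0\to0$ shows that $\eta'_j\to0$.

(iii) Let $p_t$ be the density of $X_t$, and put $\chi_t(x)=xp_t(x)$. A change of variables gives
$$\partial_s\big(P^s_tf(u)-P^s_tf(0)\big)=\int\big\langle\nabla f(sx),\,\chi_t(x-e^{-tB}u/s)-\chi_t(x)\big\rangle dx.$$
This is bounded by $C$ for $t\le1$. For $t\ge1$ it is bounded by $Ce^{-ct}|u|$, because $\int|\nabla\chi_t|\le C$. Thus $|\partial_sU_s(u)|\le C(1+|u|)$.

*Step 4: Absorption.* Let $s_k=\sqrt{\alpha_k}/r$ and $Y^k=U_{s_k}(u^{k+1})-U_{s_k}(u^k)$. By (10), $\|u^{k+1}-u^k\|_{2q}\le Cr$. Taylor's formula and Assumption 3 give
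$$\mathbb E[Y^k|\mathcal F^k]=\alpha_k\big(\pi_{s_k}-f(u^k)-\langle\nabla U_{s_k}(u^k),D\rho^k\rangle\big)+E^k,\tag{14}$$
where
$$\|E^k\|_2\le Cr^2\big(r/\delta+r^2/\delta+r/\delta^2\big)\le Cr^2w.$$
The three terms come from the covariance error, the squared drift, and the third-order remainder.

The sequence $s_k$ is monotone, so (iii) and telescoping give $\|\sum_IY^k\|_2\le C$. By (ii), $\|Y^k\|_2\le C\eta_j'r$. Orthogonality of martingale differences then gives
$$\Big\|\sum_I\big(Y^k-\mathbb E[Y^k|\mathcal F^k]\big)\Big\|_2\le C\eta_j'\sqrt T.$$
Now sum (14), solve for $\sum_I\alpha_kf(u^k)$, and use (i), (ii) and (13). We obtain
$$Q\le\eta_j'|D|\,Q+Z,\qquad\|Z\|_2\le C\big(Tw+\eta_j'\sqrt T+1\big).$$
For large $j$ we have $\eta_j'|D|\le1/2$, and (11) follows. ∎

## Appendix C: Auxiliary Lemma

Let $V_0(x)=\frac12|x-x^*|^2$ under Assumption 5, and $V_0(x)=\Phi(x)-\Phi(x^*)$ under Assumption 6. Put $E=\sum_n|e_n|$ and $S=|\nabla V_0|+E$.

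**Lemma 4.** *Suppose that Assumptions 1, 2 and 4 hold, together with Assumption 5 or 6. There are a continuous function $V$ and a Borel vector field $W$ such that, for all $z$ and $\delta$,*
$$cE^2\le V-V_0\le CE^2,\qquad|W|+|H|\le CS,\qquad\langle W,DH\rangle\ge\tfrac\mu4S^2,$$
$$V(z+\delta)\le V(z)+\langle W(z),\delta\rangle+C|\delta|^2.\tag{15}$$

*Proof.* We use squared distances to the graphs of the fixed point maps, a variant of the Moreau envelope technique of [21]. With $\lambda=2L\ell/\mu$, let
$$V_n(z)=\tfrac12\min_{u}\big\{|y_n-y_n^*(u)|^2+\lambda^2|z_{<n}-u|^2\big\}.$$
Choose a minimizer $u$ as a Borel function of $z$, and put
$$W_n=\big(\lambda^2(z_{<n}-u),\;y_n-y_n^*(u),\;0\big).$$
Using the same $u$ at $z+\delta$ proves (15) for the pair $(V_n,W_n)$.

Comparison with $u=z_{<n}$ gives $V_n\le|e_n|^2/2$ and $\lambda|z_{<n}-u|\le|e_n|$. Hence $|y_n-y_n^*(u)-e_n|\le\frac\mu{2\ell}|e_n|$. It follows that
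$$V_n\ge|e_n|^2/8,\qquad|W_n|\le C|e_n|,\qquad\langle y_n-y_n^*(u),h_n\rangle\ge\tfrac\mu2|e_n|^2.$$
Since $|v|+\sum_i|h_i|\le2\ell S$, we get
$$\langle W_n,DH\rangle\ge\tfrac\mu2\kappa_n|e_n|^2-2\lambda\ell\kappa_{n-1}|e_n|S.$$
Under either Assumption 5 or 6, we also have $\langle\nabla V_0,v\rangle\ge\mu|\nabla V_0|^2-\ell SE$.

Set $V=V_0+\sum_nV_n/\kappa_{n-1}$ and $W=(\nabla V_0,0)+\sum_nW_n/\kappa_{n-1}$. Then
$$\langle W,DH\rangle\ge\mu|\nabla V_0|^2+\frac{\mu\bar\kappa}{2N}E^2-3\lambda\ell SE\ge\frac\mu2\big(|\nabla V_0|^2+E^2\big)\ge\frac\mu4S^2.$$
The second inequality uses Young's inequality and $\mu\bar\kappa/(2N)=8\lambda^2\ell^2/\mu$. ∎

## Appendix D: Proof of Lemma 3 and Theorem 1

*Proof of Lemma 3.* We have $|e_n|\le(1+L)|\Delta|$. Conversely, the $y_n$-component of $\Delta$ has norm at most $|e_n|+L|\Delta_{<n}|$. Under Assumption 5, induction on $n$ gives $c|\Delta|\le S\le C|\Delta|$. Lemma 4 therefore yields (15) and
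$$c|\Delta|^2\le V\le C|\Delta|^2,\qquad|W|+|H|\le C|\Delta|,\qquad\langle W,DH\rangle\ge2c_0V\tag{16}$$
for some $c_0>0$.

Write $V=V(z^k)$ and $\alpha=\alpha_k\le1$. By (15), $0\le V(z^{k+1})\le V+X$, where
$$\mathbb E[X|\mathcal F^k]\le-2c_0\alpha V+C\alpha^2(1+V),$$
$$\mathbb E[|X|^i|\mathcal F^k]\le C(\alpha^iV^i+\alpha^iV^{i/2}+\alpha^{2i}),\qquad 2\le i\le q.$$
Expand $(V+X)^q$ and take conditional expectations. Apart from $(1-2c_0q\alpha)V^q$, each term is at most $C\alpha^2V^q$, or at most $C\alpha^{q+1}(V/\alpha)^p$ for some $0\le p\le q-1$. Young's inequality gives, for small $\alpha_k$,
$$\mathbb EV(z^{k+1})^q\le(1-c_0q\alpha_k)\,\mathbb EV(z^k)^q+C\alpha_k^{q+1}.\tag{17}$$
Admissibility gives $(\alpha_k/\alpha_{k+1})^q\le(1+1/k)^q=1+o(\alpha_k)$. Hence $m_k=\mathbb EV(z^k)^q/\alpha_k^q$ eventually satisfies $m_{k+1}\le(1-c_0\alpha_k)m_k+C\alpha_k$. Each $m_k$ is finite by linear growth, so the sequence is bounded. This proves the moment bound.

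Along solutions of $\dot z=-DH(z)$, (15) and (16) bound the upper right derivative of $V$ by $-2c_0V$. Thus $|z(t)-z^*|\le Ce^{-c_0t}|z(0)-z^*|$. Take $z(0)=z^*+\epsilon u$. Differentiability at $z^*$ and Gronwall's inequality give $(z(t)-z^*)/\epsilon\to e^{-tDJ}u$ as $\epsilon\to0$. Therefore $|e^{-tDJ}|\le Ce^{-c_0t}$. This last argument uses (16) only near $z^*$. ∎

*Proof of Theorem 1.* Put $n=i(K)$, and split $[K]$ into the blocks $[2^i,2^{i+1})\cap[K]$ for $i\le n$. Any fixed number of initial blocks contributes $\mathcal O(1/K)$ to $\|\mathcal R^K\|_2$.

For large $i$, define $j(i)$ and $r_i=2^{-j(i)}$ by $r_i^2\le\alpha_{2^i}<4r_i^2$. By admissibility and Lemma 3, Lemma 2 applies to block $i$. Since $\alpha_{2^{i+1}}\le2^{-a}\alpha_{2^i}$, each value of $j$ occurs boundedly often. Hence $\sum_iw_{j(i)}^\nu<\infty$.

Since $k\alpha_k$ increases to infinity,
$$2^ir_i\le2^{(i-n)/2}K\sqrt{\alpha_K},\qquad \eta_{j(i)}2^{i/2}+1/r_i=o(2^{i/2}).$$
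Summing (5) over the blocks gives (6) with
$$\varepsilon_n=C\sum_{i\le n}2^{(i-n)/2}w_{j(i)}.$$
Young's convolution inequality shows that $\sum_n\varepsilon_n^\nu<\infty$. The statement about tilts follows from Lemma 1. ∎

## Appendix E: Proof of Theorem 2

We superpose waves with square summable slopes. Each wave is directed by the coarser ones so that the derivative stays bounded. This device comes from the products of Salem and Zygmund [18], and from the snowflake curves associated with Jones's theorem [19].

*Step 1: Amplitudes.* Write $\gamma_k=\beta_{1,k}$, and let $b_1$ be the tilt of $h_1$. Then $y_1^k-b_1$ is Gaussian. Its mean is $\mathcal O(k^{-2})$ because $k\gamma_k\to\infty$, and its variance satisfies $s_{k+1}^2=(1-\gamma_k)^2s_k^2+\gamma_k^2$. Since $\gamma_k/\gamma_{k+1}=1+o(\gamma_k)$, we have $s_k^2/\gamma_k\to1/2$.

Fix $k_0$ beyond which the monotonicity conditions hold and $\gamma_k/4\le s_k^2\le\gamma_k<1$. For $k\ge k_0$, define $j(k)$ by $1\le2^{j(k)}\sqrt{\gamma_k}<2$.

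Choose a positive square summable sequence $\tilde\varepsilon_i$ with $\varepsilon_i=o(\tilde\varepsilon_i)$. Put
$$a_j^0=\max\{\tilde\varepsilon_{i(K)}:K\ge k_0,\ j(K)=j\},\qquad a_j=\sum_l2^{-|j-l|/4}a_l^0,$$
where the maximum of the empty set is $0$. Each dyadic block meets at most two values of $j(\cdot)$, so $\sum_ja_j^2<\infty$. Also $0<a_l\le2^{|l-j|/4}a_j$.

Let $\omega_k=a_{j(k)}\sqrt{\gamma_k}$. It suffices to prove that $|\mathbb E\bar x^K-x^*|\ge c\,\omega_K$ for large $K$. From $\gamma_k\le(K/k)\gamma_K$ we get $\omega_k\le C(K/k)^{5/8}\omega_K$ for $k_0\le k\le K$. Therefore
$$K\omega_K\to\infty,\qquad\max_{k_0\le k\le K}k\omega_k+\sum_{k=k_0}^K\omega_k\le CK\omega_K.\tag{18}$$

*Step 2: Construction.* Partition $\mathbb N$ into finite intervals $I$ whose norms $\rho_I=(\sum_{j\in I}a_j^2)^{1/2}$ are summable. Let $P$ be a large absolute integer, chosen in Step 3. Fix a residue $p$ modulo $P$ and a phase $\sigma\in\{0,\pi/2\}$. For $j\in I$ with $j\equiv p$, define
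$$
\delta_j(t)=\frac{a_j}{\rho_I}\cos(2^jt+\sigma),\qquad
\theta_j=\sum_{l\in I,\ l<j,\ l\equiv p}\delta_l,\qquad
\phi_j(t)=a_j2^{-j}e^{\mathrm i\theta_j(t)}\sin(2^jt+\sigma).
$$
Since $a_l\le\rho_I$, we have $|\theta_j'|\le2^{j-P+1}$ and $|\theta_j''|\le4^j$. Hence $|\phi_j|\le a_j2^{-j}$ and $|\phi_j''|\le Ca_j2^j$, with $C$ absolute.

We have $\phi_j'=\rho_Ie^{\mathrm i\theta_j}\delta_j+\mathrm i\theta_j'\phi_j$. Sum this over $j\in I$ with $j\equiv p$. For the first part, use $\sum\delta_j^2\le1$ and $|e^{\mathrm i(\theta+\delta)}-e^{\mathrm i\theta}-\mathrm i\delta e^{\mathrm i\theta}|\le\delta^2/2$. Telescoping gives $|\sum e^{\mathrm i\theta_j}\delta_j|\le5/2$. For the second part, Cauchy–Schwarz gives
$$\sum|\theta_j'\phi_j|\le\rho_I^{-1}\sum_{l,j\in I,\ l<j}2^{l-j}a_la_j\le\rho_I.$$
So the terms from $I$ have total derivative at most $4\rho_I$ in modulus. As $\sum_I\rho_I<\infty$, the function $\phi_{p,\sigma}=\sum_{j\equiv p}\phi_j$ is periodic and $C^1$.

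Let $\phi=c_1(\phi_{p,\sigma})_{p,\sigma}$, with $c_1>0$ chosen so that $|\phi'|\le1$. It takes values in $\mathbb C^{2P}=\mathbb R^{4P}$.

*Step 3: Bias of the fixed point.* Let $Z\sim\mathcal N(0,1)$, and write $\mathcal B_k\chi=\mathbb E\chi(b_1+s_kZ)-\chi(b_1)$. Put $j=j(K)$. The bounds on $\phi_l$ and $\phi_l''$ give, for $k_0\le k\le K$,
$$
|\mathcal B_k\phi_l|\le Ca_l2^{-l}\min\{1,(4^l\gamma_k)^{3/4}\}\le C(K/k)^{3/4}\,2^{-|l-j|/4}\,\omega_K,\tag{19}
$$
with $C$ absolute. Let $g_k=\mathbb E\phi(y_1^k)-\phi(b_1)=\mathcal B_k\phi+\mathcal O(k^{-2})$. Taking $k=K$ in (19) shows that $g_K=\mathcal O(\omega_K)$.

For a lower bound, select the coordinate with $p\equiv j$ and $|\sin(2^jb_1+\sigma)|\ge2^{-1/2}$. Freezing $\theta_j$ at $b_1$ gives
$$
\mathcal B_k\phi_j=-\phi_j(b_1)\big(1-e^{-4^js_k^2/2}\big)+E_k,\qquad
|E_k|\le2^{1-P}a_js_k\le2^{1-P}(K/k)^{1/2}\omega_K.
$$
Here $4^js_k^2/2\ge1/8$ and $|\phi_j(b_1)|\ge2^{-3/2}\omega_K$. The main terms all point in the same direction, so their sum over $k_0\le k\le K$ has modulus at least $K\omega_K/30$ for large $K$.

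The other waves in this coordinate have $|l-j|\ge P$. By (19), they and the errors $E_k$ contribute at most $C2^{-P/4}K\omega_K$, with $C$ absolute. Fix $P$ so that $C2^{-P/4}\le1/100$. The indices $k<k_0$ and the $\mathcal O(k^{-2})$ terms contribute $\mathcal O(1)$. By (18), for large $K$,
$$\Big|\sum_{k\le K}g_k\Big|\ge c_1K\omega_K/50.\tag{20}$$

*Step 4: Transfer to the main sequence.* Consider $m_{k+1}=m_k-\lambda_k(m_k-g_k)$, where $\lambda_k$ is admissible and $g_k=\mathcal O(\omega_k)$. For large $k$,
$$(k+1)|m_{k+1}|\le(1-\lambda_k/2)\,k|m_k|+(\lambda_k/2)\,4k|g_k|.$$
With (18), this gives $m_K=\mathcal O(\omega_K)$, and hence also $m_{K+1}=\mathcal O(\omega_K)$.

Moreover, $1/\lambda_K=o(K)$, and eventually $0\le1/\lambda_k-1/\lambda_{k-1}\le1/(k\lambda_k)\to0$. Summation by parts and (18) give
$$\sum_{k\le K}(m_k-g_k)=\sum_{k\le K}\frac{m_k-m_{k+1}}{\lambda_k}=o(K\omega_K).$$

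The mean error of $y_2^k$ satisfies such a recursion with input $g_k$. The mean error of $x^k$ satisfies one whose input is the mean error of $y_2^k$. Applying the estimate twice,
$$\mathbb E\bar x^K-x^*=\frac1K\sum_{k\le K}g_k+o(\omega_K).$$
Together with (20), this completes the proof. ∎

## Appendix F: Proof of Corollaries 1 and 2

We use the following elementary fact. Let $t_i\ge0$ be summable, and let $\Lambda_i>0$ eventually increase to infinity. Then there is a set $\mathcal I$ such that
$$\sum_{i\in\mathcal I}1/\Lambda_i<\infty,\qquad\Lambda_it_i\to0\ \text{ outside }\mathcal I.\tag{21}$$
To see this, choose $M_i\to\infty$ with $\sum_iM_it_i<\infty$, and take $\mathcal I=\{i:\Lambda_it_i>1/M_i\}$. By Kronecker's lemma, the first property in (21) implies $|\mathcal I\cap[n]|=o(\Lambda_n)$.

*Corollary 1.* Let $\Lambda_i=2^i\alpha_{2^i}$. On the $i$-th dyadic block, $\Lambda_i\le K\alpha_K\le2\Lambda_i$ for large $i$. So the blocks indexed by $\mathcal I$ form a thin set exactly when $\sum_{\mathcal I}1/\Lambda_i<\infty$.

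For (a), apply (21) with $t_i=\varepsilon_i^2$ and use (6). If $\Lambda_n=\mathcal O(n)$, the index set of any thin set has density zero, so the thin set has logarithmic density zero.

For (b), choose $M_i\to\infty$ with $\sum_{\mathcal I}M_i/\Lambda_i<\infty$. Apply Theorem 2 with $\varepsilon_i^2=M_i/\Lambda_i$ on $\mathcal I$ and $\varepsilon_i=0$ elsewhere. If $\Lambda_i/i$ is unbounded, choose $n_l\to\infty$ with $\Lambda_{n_l}\ge l^3n_l$. Then $\mathcal I=\bigcup_l[n_l,ln_l]$ has upper density one and satisfies $\sum_{\mathcal I}1/\Lambda_i<\infty$.

For (c), apply (21) with $t_i=\varepsilon_i^{d+2}$ and with $i$ in place of $\Lambda_i$.

*Corollary 2.* With constant step size $\alpha$, (17) gives
$$\mathbb EV(z^k)^q\le Ce^{-c_0q\alpha(k-1)}+C\alpha^q.$$
If $c\ge1/(c_0t)$, it follows that $\|\Delta^k\|_{2q}\le C\sqrt\alpha$ for $k>tK$. Apply Lemma 2 with $4^{-j}\le\alpha<4^{1-j}$. After division by $\sqrt M$, the right side of (5) is at most $C\sqrt j\,w_j+o(1)$.

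By (21), $jw_j^2\to0$ outside a set of density zero. Each $j$ corresponds to an interval of horizons on which $\sum1/K$ is bounded, and $j=\Theta(\log K)$. The claim now follows from the central limit theorem for martingale arrays. ∎

## Appendix G: Proof of Theorem 3

Near $z^*$, invertibility of $J$ gives $c|\Delta|\le|H|\le CS\le C|\Delta|$. For $x$ near $x^*$, local minimality gives
$$\Phi(x^*)\le\Phi\big(x-\nabla\Phi(x)/\ell\big)\le\Phi(x)-|\nabla\Phi(x)|^2/(2\ell).$$
Thus $V_0\ge|\nabla V_0|^2/(2\ell)$ there, and also $V_0\le\ell|x-x^*|^2/2$. By Lemma 4, (16) holds near $z^*$. As in Appendix D, $-DJ$ is Hurwitz.

Let $\Pi\succ0$ solve $\Pi DJ+(DJ)^\top\Pi=I$. Define $\tilde H=H$ on a ball $\mathcal B$ about $z^*$, and $\tilde H(z)=J\Delta$ outside it. If $\mathcal B$ is small enough, then (15) and (16) hold globally for $\tilde H$, with $V=\Delta^\top\Pi\Delta$ and $W=2\Pi\Delta$.

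Let $\tau_m$ be the first $k\ge m$ with $z^k\notin\mathcal B$, and set $\mathcal A_m=\{\tau_m=\infty\}$. These events increase, and their union contains $\{z^k\to z^*\}$.

Run (2) with $\tilde H$ from time $m$. Start at $z^m$ if $\tau_m>m$, and at $z^*$ otherwise. Use the noise $\zeta^k$ while $k<\tau_m$, and independent $\mathcal N(0,\Gamma)$ noise afterwards. This process satisfies Assumption 3 and coincides with $(z^k)_{k\ge m}$ on $\mathcal A_m$.

The moment bound in Appendix D and Lemma 2 apply to this process, so it satisfies (6). The sequence $w_j$ does not depend on $m$, so $\varepsilon_i$ depends on $m$ only through a constant factor. The first $m$ iterates contribute $\mathcal O(1/K)$. ∎

## Appendix H: Proof of Corollaries 3 and 4

In both applications, the $L^{2q}$ norm of the noise grows at most linearly in $z$. Its covariance is a locally Lipschitz function of $z$ with at most quadratic growth. Hence Assumption 3 holds at every zero.

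*Corollary 3.* By (b), the four expected derivatives are Lipschitz, and the two second derivatives are bounded. By (a), $h_1$ and $h_2$ are strongly monotone in their own variables, and $y_1^*$ is Lipschitz. The map
$$y_2^*=-(\nabla^2_{y_1y_1}g)^{-1}(\nabla_{y_1}f-b_2)$$
is bounded and Lipschitz. This gives Assumption 1.

Boundedness of $y_2^\diamond$ and $\nabla^2_{xy_1}g$ shows that $v^\diamond$ is Lipschitz and that
$$|v-v^\diamond|\le C\big(|y_1-y_1^\diamond|+|y_2-y_2^\diamond|\big)\le C(|e_1|+|e_2|).$$
So Assumption 2 holds, and all constants are uniform over $|b|\le1$. The implicit function theorem gives $v^\diamond=\nabla F_b$. The claims follow from Lemma 1, Theorems 1 and 3, and (21).

*Corollary 4.* Treat $y=(y_1,\dots,y_N)$ as a single secondary sequence. Assumptions 1, 2 and 5 then hold uniformly in $b$.

Translating $y$ changes $H$ by a constant, so regularity of $(x,y)$ depends only on $x$. By Lemma 1 and Fubini's theorem, the irregular $x$ form a null set. Its image under the Lipschitz map $\nabla F$ is also null. Hence $z^*$ is regular for almost every $b$.

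The range of $D\Gamma^{1/2}$ contains all $y$-directions, and their images under $DJ$ project onto all $x$-directions. So the noise is exciting, and Corollary 1(a) applies.

Finally, the $x$-component of $-J^{-1}\zeta$ is $S^{-1}(\frac1N\sum_n\psi_n-\xi)$. The compressor has covariance $\frac{1-p}p\operatorname{Diag}(y_n)^2$, and $y_n=\nabla f_n(x^*)-b$ at the solution. Independence gives the stated $\Sigma_x$. ∎
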